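# Can Every Mixture of Trees Be Learned? Polynomial-Time Density Estimation for Mixtures of Bounded-Treewidth Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixtures of trees are a classical family of density models, yet guarantees for learning them efficiently have required structural and non-degeneracy assumptions. We prove that these can all be removed. For fixed $k$ and $\Delta$, every mixture of $k$ graphical models of treewidth at most $\Delta$ on $[q]^n$ can be learned to total variation distance $\varepsilon$ in time polynomial in $n$, $q$ and $1/\varepsilon$. The graphs are unknown and may differ, the components may overlap, and probabilities may vanish. The estimator does not belong to the original model class, and this is unavoidable: unless $\mathrm{NP}=\mathrm{RP}$, mixtures of three ternary trees cannot be learned properly in polynomial time.

## 1. Introduction

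There are two classical ways to model dependence among many discrete variables. One is a sparse graph, such as a tree, which can be learned in polynomial time (Chow & Liu, 1968; Bhattacharyya et al., 2021). The other is a hidden class given which the variables are independent. These mixtures of product distributions can also be learned in polynomial time when the number of classes is fixed. This was shown by Feldman et al. (2008), who asked about components that are not products.

Mixtures of trees (Meilă & Jordan, 2000) combine the two models by giving each class its own tree. The combination is much harder to analyze. A correlation may come from a path or from the hidden class. The union of two trees can contain a grid, and the components need not be identifiable. Existing algorithms exclude such difficulties by assumption (Anandkumar et al., 2012; Gordon et al., 2023). To our knowledge, polynomial-time learnability has remained open even for two arbitrary binary trees.

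The difficulty can be overcome by conditioning on a few variables. Once two groups of variables are independent within each class, any remaining dependence between them is due to the class. Reweighting by the first group can then cancel a class from the distribution of the second. We show that, around every point, two components either admit many such cancellations or become almost proportional after a bounded amount of conditioning.

This leads to two results:

- Arbitrary mixtures of a fixed number of bounded-treewidth models are learnable in polynomial time. No separation, rank, positivity or minimum-weight condition is needed.
- If the output must be a mixture of three trees, learning three ternary trees is NP-hard under randomized reductions.

## 2. Methodology

The algorithm reconstructs the density on many overlapping pieces of the space, tests the pieces against each other, and joins those that pass. All proofs are in Appendix A.

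### 2.1. Formalization

Let $V=[n]$, with $n,q\ge2$ and $\Delta\ge1$. Put $N=nq$ and $r=2\Delta+2$. The *cylinder* $[x_S]=\{y\in[q]^n:y_S=x_S\}$ has *order* $|S|$. For a function $f$ on $[q]^n$, write $f(E)=\sum_{x\in E}f(x)$ and $\|f\|_1=\sum_x|f(x)|$.

**Definition 2.1.** A distribution has *width at most $\Delta$* if there is a graph $G$ on $V$, of treewidth at most $\Delta$, such that $X_A$ and $X_B$ are independent given $X_S$ whenever $S$ separates $A$ from $B$ in $G$.

Width one corresponds to tree-structured distributions. Conditioning on a cylinder does not increase the width. The target is
$$P=\sum_{c=1}^k w_cP_c,$$
where $P_c$ has width at most $\Delta$, with an unknown graph $G_c$.

**Theorem 2.2.** *There is an algorithm with the following guarantee. Given samples from $P$ and $\varepsilon,\delta\in(0,1/2]$, it runs in time*
$$(nq/\varepsilon)^{C}\log(1/\delta),\qquad C=(2k\Delta)^{O(k^2)}.$$
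*With probability at least $1-\delta$, it returns a function $F\ge0$ with $\|F-P\|_1\le\varepsilon$. The function can be evaluated, and $F/\|F\|_1$ can be sampled, in expected time $(nq/\varepsilon)^C$. In particular, $d_{\rm TV}(F/\|F\|_1,P)\le\varepsilon$.*

### 2.2. Learning One Component

Samples from a single component will never be available, so the basic learner must work from marginals. A *table* assigns a number to each cylinder of order at most $r$. It is *$\eta$-accurate* for a distribution if every entry is within $\eta$ of the corresponding probability.

**Lemma 2.3.** *There are $\kappa=O(\Delta)$ and a deterministic algorithm that maps $\eta\in(0,1)$ and a table to a distribution $Q$. Constructing, evaluating and sampling $Q$ take $N^{O(\Delta)}$ time, up to a polynomial in the input precision. If the table is $\eta$-accurate for a distribution $P'$ of width at most $\Delta$, then*
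$$d_{\rm TV}(Q,P')\le N^\kappa\eta^{1/4}.$$

### 2.3. Isolating a Component

A *probe* is a product of at most $k-1$ factors of the form
$$\mathbf 1\{X_R=z\}-p,\qquad |R|\le r,\quad p\in[0,1].$$
The empty product is allowed. Choosing the *offset* $p$ to be the conditional probability under an unwanted component can cancel that component. The following definition describes where such factors can be placed.

**Definition 2.4.** Fix $x\in[q]^n$, components $c\ne d$, and $\gamma,\tau\in(0,1)$. A *$(\gamma,\tau)$-witness* is a triple $(B,R,z)$ such that:

- $B,R\subseteq V$ are disjoint, $|B|\le4r^2/\gamma$ and $|R|\le r$;
- both components give $[x_B]$ positive probability;
- $|P_c(X_R=z\mid x_B)-P_d(X_R=z\mid x_B)|>\tau$.

Its *territory* is the union of the connected components of $G_c-B$ and of $G_d-B$ that meet $R$. The pair $\{c,d\}$ is *$(\gamma,\tau)$-spread at $x$* if there is a distribution over witnesses under which each vertex belongs to the territory with probability at most $2r\gamma^2$.

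If $\varphi$ depends only on coordinates outside the territory, then for $e\in\{c,d\}$ the Markov property gives
$$\mathbb E_e\big[\mathbf 1_{[x_B]}(\mathbf 1\{X_R=z\}-p)\varphi\big]
=\big(P_e(X_R=z\mid x_B)-p\big)\,\mathbb E_e[\mathbf 1_{[x_B]}\varphi].\tag{1}$$
A spread pair therefore offers many places to cancel one component while keeping the other. For all other pairs, cancellation is unnecessary.

**Lemma 2.5.** *If $\{c,d\}$ is not $(\gamma,\tau)$-spread at $x$, there is a set $K$ with $|K|\le2r/\gamma^2$ such that either $P_c([x_K])P_d([x_K])=0$ or*
$$\|P_c(\cdot\mid x_K)-P_d(\cdot\mid x_K)\|_1\le4N^\kappa\tau^{1/4}.$$

To treat all pairs together, set
$$t=4rk,\qquad \Gamma=200r^5k^6,\qquad s=\Gamma^{2k^2+1}.$$
Suppose that the $P$-probability of every cylinder of order at most $s+kr$ has been estimated within $\rho$. Let $\widehat{\mathbb E}$ denote expectations computed from these estimates by expanding products into cylinder indicators.

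**Theorem 2.6.** *For every $\eta\in(0,1)$ there is an explicit $\rho\ge(\eta/N)^{(2k\Delta)^{O(k^2)}}$ such that every $x\in[q]^n$ lies in a cylinder $\sigma$ of order at most $s$ with the following property. For each $c$ with $w_cP_c(\sigma)\ge\eta$, there are probes $g_1,\dots,g_t$, with offsets in $\rho\mathbb Z$, for which the table*
$$h\longmapsto\operatorname*{median}_{1\le a\le t}\frac{\widehat{\mathbb E}[\mathbf 1_\sigma g_a\mathbf 1_h]}{\widehat{\mathbb E}[\mathbf 1_\sigma g_a]}\tag{2}$$
*is $\eta$-accurate for $P_c(\cdot\mid\sigma)$.*

The order $s$ does not depend on $\eta$. The error on each cylinder can thus be made much smaller than the reciprocal of the number of cylinders.

### 2.4. Assembling the Estimate

There are at most $M=(N+1)^s$ cylinders of order at most $s$. Set
$$\zeta=\frac{\varepsilon}{27kM^2},\qquad \xi=3k\zeta,\qquad \eta=(\zeta/N^\kappa)^4.$$
The algorithm has four steps.

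1. **Estimate** the cylinder probabilities to the accuracy $\rho$ of Theorem 2.6.
2. **Enumerate** all cylinders $\sigma$ of order at most $s$ and all $t$-tuples of probes with offsets in $\rho\mathbb Z$. Apply Lemma 2.3 to each table (2), reading undefined ratios as zero. A *candidate* is a pair $(\sigma,f)$ with $f=\mathbf 1_\sigma\sum_{c=1}^k m_cQ_c$, where the $Q_c$ are distributions obtained for $\sigma$ and $m_c\in\zeta\mathbb Z\cap[0,1]$.
3. **Test** each candidate $(\sigma,f)$ against every candidate $(\sigma',f')$. For both sets
$$E_+=\sigma\cap\sigma'\cap\{f>f'\},\qquad E_-=\sigma\cap\sigma'\cap\{f\le f'\},$$
estimate $f(E_\pm)-P(E_\pm)$ within $\xi$, using fresh samples. The candidate passes if all its estimates are at most $2\xi$ in absolute value.
4. **Join** the pieces. Keep one passing candidate for each cylinder that has one, in any order. Set $F(x)=f(x)$ for the first retained $(\sigma,f)$ with $x\in\sigma$, and $F(x)=0$ if there is none.

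### 2.5. Proper Learning

The output is a decision list of tractable models. One might prefer a mixture of $k$ trees, but that requirement changes the complexity of the problem.

**Theorem 2.7.** *Suppose that an algorithm, given samples from any mixture of three tree-structured distributions on $[3]^n$, runs in time $\mathrm{poly}(n,1/\varepsilon)$ and with probability at least $2/3$ outputs the parameters of such a mixture within total variation distance $\varepsilon$. Then $\mathrm{NP}=\mathrm{RP}$.*

## 3. Related Work

### 3.1. Graphical Models

Narasimhan & Bilmes (2004) and Chechetka & Guestrin (2007) study the learning of a single bounded-treewidth model. Lemma 2.3 follows their approach, which combines conditional independence tests with the dynamic program of Arnborg et al. (1987). Bounding a large conditional mutual information by local ones is due to Chechetka and Guestrin. We prove the particular version needed here. The separator argument for one graph is standard (Robertson & Seymour, 1986).

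### 3.2. Mixtures of Product Distributions

Feldman et al. (2008) learn binary product mixtures in time $(n/\varepsilon)^{O(k^3)}$. Chen & Moitra (2019) reduce the exponent to $O(k^2)$ by either solving for the components or conditioning to reduce their number. Lemma 2.5 is an alternative of the same kind for components with different graphs. They also prove an $n^{\Omega(\sqrt k)}$ statistical query lower bound when $\varepsilon$ is sufficiently small in terms of $k$. Our algorithm uses only statistical queries, so within that model its exponent must grow with $k$.

Products of cancelling factors appear in the analysis of Hadamard extensions (Gordon et al., 2024). The principle behind (1), that conditionally independent responses expose class-conditional means, is classical. It appears in covariance form in Johnson et al. (2024) and Foglia et al. (2025). We also use a gap between scales as in Moitra & Valiant (2010), and Scheffé tests (Devroye & Lugosi, 2001). The hardness proof combines a coloring reduction in the tradition of Pitt & Valiant (1988) with the subtree view of compatible characters (Buneman, 1974).

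### 3.3. Connection to Anandkumar et al. (2012)

This is the closest work allowing unknown, different trees. It assumes small separators in the union graph, a variable isolated in every component, an alphabet larger than the number of components, and spectral non-degeneracy. Under these conditions it recovers the components. Theorem 2.2 needs none of them and estimates the density, which remains meaningful when the components are not identifiable.

### 3.4. Connection to Gordon et al. (2023)

These authors condition on Markov boundaries to reduce mixtures of Bayesian networks to product mixtures. Witnesses use the same device. Their components share a known graph of bounded degree and satisfy separation conditions. Here the graphs are unknown, their degrees are unbounded, and informative variables need not exist.

## 4. Validation

The two cases of the argument can be checked on exact examples.

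### 4.1. Two Chains in Different Orders

Consider two stationary Markov chains on $\{\pm1\}^n$, each with flip probability $1/4$, that visit the coordinates in different orders. Let $v$ be interior to both, with four distinct neighbors. Let $\sigma$ fix its neighbors to $+1$ in the first chain and to $-1$ in the second. The conditional probabilities of $X_v=1$ are then $9/10$ and $1/10$. For every $\varphi$ not involving $X_v$,
$$\mathbb E_P\big[\mathbf 1_\sigma(\mathbf 1\{X_v=1\}-\tfrac1{10})\varphi\big]=\tfrac45w_1\mathbb E_1[\mathbf 1_\sigma\varphi].$$
The second chain cancels exactly, whatever the treewidth of the union.

### 4.2. Threshold Distributions

Every distribution on the strings $1^j0^{n-j}$ is a Markov chain. Any division of its mass into $k$ parts is therefore a mixture of $k$ trees, and the components cannot be recovered. However, at $x=1^j0^{n-j}$ with $0<j<n$, conditioning on $K=\{j,j+1\}$ makes all surviving components equal. Here $K$ moves with $x$, as Lemma 2.5 permits.

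## 5. Conclusion

Every mixture of a fixed number of bounded-treewidth models can be learned in polynomial time, although proper learning is already hard for three ternary trees. The exponent obtained is far too large for practical use. Its optimal dependence on $k$ and $\Delta$ is not determined here.

## A. Proofs of the theorems

We use the standard elimination forest of a graph $G$ of treewidth at most $\Delta$. It is a rooted forest on $V$ with two properties:

- every edge of $G$ joins a vertex to one of its ancestors;
- the set $C_v$ of descendants of $v$, including $v$, has an outer neighborhood $\partial_v$ in $G$ of size at most $\Delta$.

Consequently $\partial_v=\emptyset$ for a root, and $\partial_u\subseteq\partial_v\cup\{v\}$ when $u$ is a child of $v$.

### Proof of Lemma 2.3

Entropies and mutual informations refer to $P'$, whose graph is $G$. Sets stand for their coordinates.

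*Finding approximate independences.* Clip the table to $[0,1]$. On this interval $|a\ln a-b\ln b|\le\sqrt{|a-b|}$. The table therefore gives every conditional mutual information involving at most $r$ coordinates within $\theta=5q^r\sqrt\eta$, including numerical rounding.

For $|S|\le\Delta$, join $i,j\notin S$ if the estimate of $I(i;j\mid S\cup Z)$ exceeds $\theta$ for some $Z\subseteq V\setminus(S\cup\{i,j\})$ with $|Z|\le\Delta$. Let $\Pi_S$ be the resulting partition of $V\setminus S$ into connected parts. If $S$ separates $i$ from $j$ in $G$, so does $S\cup Z$. Hence every part lies in one component of $G-S$.

For $D\in\Pi_S$ and $\bar D=V\setminus(S\cup D)$, we claim that
$$I(D;\bar D\mid S)\le2n\Delta\theta.\tag{3}$$
Order the vertices with ancestors first. The chain rule and the Markov property give
$$H(D\cup\bar D\mid S)=\sum_{v\notin S}H(v\mid\partial_v\cup S),\qquad
H(D\mid S)\le\sum_{v\in D}H(v\mid(\partial_v\cap D)\cup S),$$
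and the same inequality holds for $\bar D$. After subtracting, a vertex $v\in D$ contributes
$$I\big(v;\partial_v\cap\bar D\mid(\partial_v\cap D)\cup S\big).$$
By the chain rule this is a sum of at most $\Delta$ tested quantities between different parts, each at most $2\theta$. Vertices of $\bar D$ are treated symmetrically, which proves (3).

*Finding a recursion.* A *state* is a pair $(S,D)$ with $|S|\le\Delta$ and $D\in\Pi_S$. Perform $n$ rounds of marking. An unmarked state is marked if there are a vertex $v\notin S$ and states $(S_a,D_a)$ marked in earlier rounds such that
$$D\setminus\{v\}\subseteq\bigcup_aD_a,\qquad S_a\subseteq S\cup\{v\},\qquad D_a\cap(S\cup\{v\})=\emptyset.$$
Store $v$ and an ordered list of these states. The $D_a$ may overlap, so the condition can be checked by taking all eligible states.

By induction, each state $(\partial_v,D)$ with $D\subseteq C_v$ is marked by round $|C_v|$. Indeed, any $i\in D\setminus\{v\}$ belongs to $C_u$ for a child $u$ of $v$. The part of $\Pi_{\partial_u}$ containing $i$ lies in $C_u$, so it is eligible and is marked by round $|C_u|<|C_v|$. In particular, all states $(\emptyset,D)$ are marked. If this fails on an inaccurate table, output the uniform distribution.

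*Defining $Q$.* A call $(S,D,U)$, with $(S,D)$ marked and $\emptyset\ne U\subseteq D$, receives $x_S$ and generates $x_U$ as follows.

1. Draw a value for the stored vertex $v$ by normalizing the table entries for $(x_S,\cdot)$. Use the uniform distribution if they all vanish. Output this value if $v\in U$, and otherwise treat it as a private latent variable.
2. Let $U_a$ consist of the elements of $U\setminus\{v\}$ whose first covering set is $D_a$. For each nonempty $U_a$, independently call $(S_a,D_a,U_a)$ with the values on $S_a$.

The distribution $Q$ is obtained by independently calling $(\emptyset,D,D)$ for all $D\in\Pi_\emptyset$. The depth is at most $n$ and the sets $U$ at each depth are disjoint, so there are at most $n^2$ calls. The call tree does not depend on the sampled values, and each call receives at most $\Delta$ values. Sum-product on this tree therefore evaluates $Q$ in the stated time.

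*Bounding the error.* Define the error of a call as the total variation distance of its output from $P'(X_U\in\cdot\mid x_S)$, averaged over $x_S\sim P'$. Replacing its first draw by the true conditional draw costs at most $q^r\eta$.

Next compare the true law of $X_{U\setminus\{v\}}$ given $X_{S\cup\{v\}}$ with $\prod_aP'(X_{U_a}\mid X_{S_a})$. Their expected Kullback–Leibler divergence is
$$\sum_a\Big[H(U_a\mid S_a)-H\Big(U_a\,\Big|\,S\cup\{v\}\cup\bigcup_{b>a}U_b\Big)\Big]\le2n^2\Delta\theta.$$
The inequality follows from (3), because $U_a\subseteq D_a$ and the second conditioning set contains $S_a$ and avoids $D_a$. By Pinsker's inequality, the error of a call is at most $q^r\eta+n\sqrt{\Delta\theta}$ plus the errors of its children. The initial split over $\Pi_\emptyset$ obeys the same bound. Thus
$$d_{\rm TV}(Q,P')\le(n^2+1)\big(q^r\eta+n\sqrt{\Delta\theta}\big)\le N^\kappa\eta^{1/4}$$
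for some $\kappa=O(\Delta)$. ∎

### A separator for two graphs

**Lemma A.1.** *Let $G,G'$ have treewidth at most $\Delta$, let $\mu$ be a probability measure on $V$, and let $\gamma\in(0,1)$. There is a set $K$ with $|K|\le2r/\gamma^2$ such that every component of $G-K$ or $G'-K$ has $\mu$-mass at most $\gamma^2$ and at most $2r/\gamma$ neighbors in its own graph.*

*Proof.* First consider one graph, one probability measure and a threshold $\beta$. While possible, choose a lowest vertex $v$ of the elimination forest such that the undeleted part of $C_v$ has mass greater than $\beta$. Add $\{v\}\cup\partial_v$ to the separator and delete $C_v$. There are at most $1/\beta$ rounds, so the separator has size at most $(\Delta+1)/\beta$.

A component of the graph minus this separator lies entirely inside or outside each chosen $C_v$. If it lies inside one, take the first. The component is then contained in the part of a child's subtree that was undeleted at that time, so its mass is at most $\beta$. Otherwise it lies in the final undeleted part of a root's subtree, and the same bound holds.

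Apply this construction to both graphs, with measure $\mu$ and threshold $\gamma^2$. The union $K_0$ of the two separators has size at most $r/\gamma^2$. Apply it again to both original graphs, with the uniform measure on $K_0$ and threshold $\gamma$. This gives a set $K_1$ of size at most $r/\gamma$. Take $K_1=\emptyset$ if $K_0=\emptyset$.

Let $K=K_0\cup K_1$. The size and mass bounds are immediate. A component of $G-K$ lies in a component $D$ of $G-K_1$, and its neighbors belong to $K_1\cup(K_0\cap D)$. This set has size at most $|K_1|+\gamma|K_0|\le2r/\gamma$. The same argument applies to $G'$. ∎

### Proof of Lemma 2.5

There are finitely many witnesses. Since the pair is not spread, the minimax theorem gives a probability measure $\mu$ on $V$ under which every territory has mass greater than $2r\gamma^2$. If there are no witnesses, take any $\mu$. Apply Lemma A.1 to $G_c,G_d,\mu$ to obtain $K$, and suppose both components give $[x_K]$ positive probability.

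Assume that some $R\subseteq V\setminus K$ with $|R|\le r$ and some $z$ satisfy
$$|P_c(X_R=z\mid x_K)-P_d(X_R=z\mid x_K)|>\tau.$$
At most $2r$ components of $G_c-K$ and $G_d-K$ meet $R$. Let $B\subseteq K$ be the union of their neighborhoods, so $|B|\le4r^2/\gamma$. Each of them remains a component when only $B$ is removed from its graph. By the Markov property, replacing $x_K$ by $x_B$ changes neither conditional probability. Hence $(B,R,z)$ is a witness whose territory has mass at most $2r\gamma^2$, a contradiction.

The exact table of $P_c(\cdot\mid x_K)$ is therefore $\tau$-accurate for both conditional distributions. By Lemma 2.3, one distribution is within total variation distance $N^\kappa\tau^{1/4}$ of both. The triangle inequality finishes the proof. ∎

### Proof of Theorem 2.6

*Choosing a scale.* Put $L=k^2$ and define, for levels $1,\dots,L+1$,
$$\gamma_\ell=\Gamma^{-\ell},\qquad
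\tau_{L+1}=\frac{\eta^2}{100kN^\kappa},\qquad
\tau_\ell=\tau_{\ell+1}^{4(k+1)},\qquad
\rho=\frac{\tau_1^k\eta^2}{50\cdot2^k}.$$
This $\rho$ satisfies the stated lower bound.

Fix $x$. Let $\mathcal F_\ell$ be the set of pairs that are $(\gamma_j,\tau_j)$-spread at $x$ for every $j\le\ell$. These sets decrease and there are fewer than $L$ pairs, so $\mathcal F_\ell=\mathcal F_{\ell+1}$ for some $\ell\le L$. Call the pairs in this set *far* and the others *near*. Write $\gamma=\gamma_{\ell+1}$ and $\tau=\tau_{\ell+1}$.

Each near pair fails to be spread at some level $j\le\ell$. Choose its set $K$ from Lemma 2.5 at that level, and let $K_*$ be the union of these sets. Then $|K_*|\le2rk^2/\gamma_\ell^2$. For each near pair, the distance bound in that lemma is at most
$$4N^\kappa\tau_\ell^{1/4}=4N^\kappa\tau^{k+1}\le\frac{\tau^k\eta^2}{25k}.\tag{4}$$

*Choosing witnesses.* For each far pair, draw $t$ witnesses from its $(\gamma,\tau)$-spread distribution, with all draws independent. There are at most $T=4rk^3$ draws, each with $|B\cup R|\le5r^2/\gamma$. The probability that some territory meets $K_*$, or meets the set $B\cup R$ of another draw, is at most
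$$T\cdot2r\gamma^2\Big(\frac{2rk^2}{\gamma_\ell^2}+\frac{5r^2T}{\gamma}\Big)
\le\frac{16r^3k^5+160r^5k^6}{\Gamma}<1.$$
Fix an outcome in which this does not happen. Let $S$ be the union of $K_*$ and all the sets $B$, and put $\sigma=[x_S]$. Every territory avoids $S$, and
$$|S|\le2rk^2\Gamma^{2L}+4r^2T\Gamma^{L+1}\le s.$$

Each vertex lies in at most two of the $t$ territories of a given pair $\{c,d\}$. To see this, take two of its draws, $(B,R,z)$ and $(B',R',z')$. Let $D$ be a component of $G_c-B$ meeting $R$, and $D'$ a component of $G_c-B'$ meeting $R'$. The set $D$ is connected and avoids $B'$. If it met $D'$, it would be contained in $D'$, and $R$ would meet the second territory. This was excluded. So the $G_c$-parts of the territories are disjoint, and likewise their $G_d$-parts.

*Cancelling the far components.* Fix $c$ with $w_cP_c(\sigma)\ge\eta$. For each $d$ such that $\{c,d\}$ is far, denote the witnesses by $(B_{da},R_{da},z_{da})$, $a\le t$. Define
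$$g_a=\prod_{d:\{c,d\}\text{ far}}\Big(\mathbf 1\{X_{R_{da}}=z_{da}\}-P_d(X_{R_{da}}=z_{da}\mid x_{B_{da}})\Big).$$
Then $|g_a|\le1$.

Let $h$ be a cylinder of order at most $r$. Call $a$ *valid* for $h$ if the coordinates of $h$ avoid all territories used in $g_a$. At most $2r(k-1)<t/2$ indices are invalid. Every index is valid for the cylinder of order zero.

Suppose $a$ is valid. Applying (1) under $P_d$ to the factor indexed by $d$ gives
$$\mathbb E_d[\mathbf 1_\sigma g_a\mathbf 1_h]=0\quad\text{whenever }\{c,d\}\text{ is far}.\tag{5}$$
Applying (1) under $P_c$ to the factors one at a time gives
$$\mathbb E_c[\mathbf 1_\sigma g_a\mathbf 1_h]=\Lambda_aP_c(\sigma\cap h),\qquad|\Lambda_a|\ge\tau^k,\tag{6}$$
where $\Lambda_a$ is the product of the witnesses' signed probability differences and does not depend on $h$.

*Absorbing the near components.* Suppose $\{c,d\}$ is near, with set $K\subseteq S$. We have $P_c([x_K])\ge P_c(\sigma)>0$. Put $\lambda_d=w_dP_d([x_K])/P_c([x_K])\ge0$. Lemma 2.5 and (4), restricted from $[x_K]$ to $\sigma$, give
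$$\|(w_dP_d-\lambda_dP_c)\mathbf 1_\sigma\|_1\le\frac{\tau^k\eta^2}{25k}.$$
This also holds when $P_d([x_K])=0$, since the left side then vanishes. Set
$$W=\Big(w_c+\sum_{d:\{c,d\}\text{ near}}\lambda_d\Big)P_c(\sigma)\ge\eta.$$
Together with (5) and (6), we obtain for each valid $a$
$$\big|\mathbb E_P[\mathbf 1_\sigma g_a\mathbf 1_h]-W\Lambda_aP_c(h\mid\sigma)\big|\le\tau^k\eta^2/25.\tag{7}$$

*Rounding and estimation.* Rounding the offsets down to multiples of $\rho$ changes $g_a$ by at most $k\rho$ pointwise. The expectation in (7) expands into at most $2^k$ probabilities of cylinders of order at most $s+kr$, with coefficients bounded by one. Rounding and estimation therefore add an error of at most $(k+2^k)\rho\le\tau^k\eta^2/25$.

Divide the numerator and denominator in (2) by $W\Lambda_a$, whose absolute value is at least $\eta\tau^k$. For valid $a$, the results are within $2\eta/25$ of $P_c(h\mid\sigma)$ and of $1$, respectively. Their ratio is thus within $\eta$ of $P_c(h\mid\sigma)$. More than half of the indices are valid, so the same holds for the median. ∎

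### Proof of Theorem 2.2

The numbers of probes, candidates and tests are all at most $(N/\varepsilon)^{(2k\Delta)^{O(k^2)}}$, as are $1/\rho$ and $1/\xi$. Membership in $E_\pm$ can be decided by Lemma 2.3. The quantity $f(E_\pm)=\sum_cm_cQ_c(E_\pm)$ can be estimated by sampling the $Q_c$. By Hoeffding's inequality and a union bound, all estimates have the required accuracy with probability at least $1-\delta$, within the stated time. Assume that they do.

Call a cylinder *good* if it has the property in Theorem 2.6. The good cylinders cover $[q]^n$. For a good $\sigma$ and each $c$ with $w_cP_c(\sigma)\ge\eta$, Step 2 produces a distribution $Q_c$ within total variation distance $\zeta$ of $P_c(\cdot\mid\sigma)$. Let $m_c$ be $w_cP_c(\sigma)$ rounded down to a multiple of $\zeta$. The remaining components receive weight zero, because $\eta\le\zeta$. The resulting candidate $f_\sigma^*$ satisfies
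$$\|f_\sigma^*-P\mathbf 1_\sigma\|_1\le k\zeta+2\zeta\le\xi,$$
so it passes Step 3. In particular, the retained cylinders cover $[q]^n$.

Now let $(\sigma,f)$ be any passing candidate, and let $\sigma'$ be good. On each of the two test sets for $f$ and $f^*_{\sigma'}$, the mass of $f$ is within $3\xi$ of that of $P$, and the mass of $f^*_{\sigma'}$ is within $\xi$. Hence
$$\|(f-f^*_{\sigma'})\mathbf 1_{\sigma\cap\sigma'}\|_1\le8\xi,
\qquad\text{and so}\qquad
\|(f-P)\mathbf 1_{\sigma\cap\sigma'}\|_1\le9\xi.$$
Summing over the good cylinders gives $\|(f-P)\mathbf 1_\sigma\|_1\le9M\xi$. Summing over the retained candidates then gives
$$\|F-P\|_1\le9M^2\xi=\varepsilon.$$
Normalizing $F$ changes it by at most $\varepsilon$ in $\ell_1$, which proves the total variation bound.

To sample, choose a retained candidate and one of its terms with probability proportional to the weight $m_c$, and draw $x\sim Q_c$. Accept if the candidate's cylinder is the first retained cylinder containing $x$. Accepted points have law $F/\|F\|_1$. The acceptance probability is at least $\|F\|_1/(kM)\ge1/(2kM)$. ∎

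### Proof of Theorem 2.7

We reduce from graph 3-coloring. Given a graph, create four *items* for each vertex, and number all items $1,\dots,m$. Encode item $p$ by a vector $x^p$ over a three-letter alphabet, with the following coordinates:

- $\operatorname{sign}(p-j)$, for each $j\in[m]$;
- $\mathbf 1\{p\in\{a,b\}\}$, for each pair of items $a,b$ belonging to adjacent vertices.

Let $P$ be uniform on these $m$ vectors, and set $\varepsilon=1/(8m)$.

*A coloring gives a mixture.* Under any distribution of $p$, the sign coordinates form a Markov chain, because the value of any one determines all those on at least one side of it. A color class contains at most one item from each pair $\{a,b\}$ above. On that class, the pair's indicator is constant or a function of one sign coordinate, and it can be attached to the chain as a leaf. Thus, if the graph is 3-colorable, $P$ is a mixture of three trees.

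*An accurate mixture gives a coloring.* Suppose $Q=\sum_{c=1}^3\pi_cQ_c$ is a mixture of trees with $d_{\rm TV}(P,Q)\le\varepsilon$. Since $Q(x^p)\ge7\varepsilon$, each item $p$ can be given a color $c$ with $\pi_cQ_c(x^p)>\varepsilon$.

For distinct items $p,p'$ of color $c$, let $D_{pp'}$ be the set of coordinates on which their vectors differ. This set is connected in the forest of $Q_c$. Otherwise, split it into two nonempty sets with no edge between them, and exchange the values of $x^p$ and $x^{p'}$ on one of these sets. The resulting vectors $y,y'$ differ from both originals, and the Markov property gives
$$Q_c(y)Q_c(y')=Q_c(x^p)Q_c(x^{p'}).$$
Neither vector encodes a third item $j$, because its $j$th sign coordinate is nonzero. Both therefore lie outside the support of $P$, and one has $Q$-probability greater than $\varepsilon$. This is a contradiction.

Give each vertex a color shared by two of its four items. Suppose two adjacent vertices receive the same color, through items $a,a'$ and $b,b'$. The six sets $D_{pp'}$ on these four items intersect pairwise:

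- two sets sharing an item $p$ both contain the $p$th sign coordinate;
- $D_{ab'}$ and $D_{a'b}$ contain the indicator of $\{a,b\}$, as do $D_{aa'}$ and $D_{bb'}$;
- $D_{ab}$ and $D_{a'b'}$ contain the indicator of $\{a,b'\}$.

Pairwise intersecting subtrees of a forest have a common vertex. At that coordinate the four items would take four different values, which is impossible over three letters. The coloring is therefore proper.

Finally, run the assumed learner on samples from $P$, stopping it at its polynomial time bound. Extract a coloring from its output and accept only if that coloring is proper. This never accepts a graph that is not 3-colorable, and it accepts a 3-colorable graph with probability at least $2/3$. Hence $\mathrm{NP}=\mathrm{RP}$. ∎
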